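\documentclass[11pt,reqno]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\KL}{\mathsf{D}_{\mathsf{KL}}}
\newcommand{\OT}{\mathsf{OT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title[Neural Estimation of Entropic Optimal Transport: An Elementary Proof]{Neural Estimation of Entropic Optimal Transport:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The entropic optimal transport (EOT) cost can be estimated from $n$ samples by maximizing its semi-dual objective over ReLU networks with $k$ neurons. The main theorem of Wang and Goldfeld (2024) bounds the error of this estimator by $O(k^{-1/2}+n^{-1/2})$, uniformly over distributions on a cube and with explicit polynomial dependence on the regularization parameter. We give a short, self-contained proof that needs no covering numbers, chaining, or sup-norm approximation theory. The estimator is compared directly with the EOT cost between the empirical measures. A network with randomly drawn neurons controls the gap between the two, by Jensen's inequality and Hoeffding's lemma, and the sampling error is a variance computation. The resulting bound is also stronger: the approximation error is $O(k^{-1})$, so a width of order $\sqrt n$ suffices for the parametric rate.
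\end{abstract}

\maketitle

\section{Introduction}

Optimal transport measures the discrepancy between two distributions by the least cost of coupling them. Its entropic version \cite{Cut13} also charges the coupling for its dependence. For probability measures $\mu,\nu$ on $Q\coloneqq[-1,1]^d$, the cost $c(x,y)=\frac12\|x-y\|^2$, and $\eps>0$, the entropic optimal transport (EOT) cost is
\begin{equation}\label{eq:EOT}
\OT^\eps(\mu,\nu)\coloneqq\inf_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi+\eps\KL(\pi\|\mu\otimes\nu),
\end{equation}
with $\Pi(\mu,\nu)$ the couplings of $\mu$ and $\nu$ and $\KL$ the relative entropy.

To estimate \eqref{eq:EOT} from large datasets, Wang and Goldfeld \cite{WG24} restrict the potential in the empirical semi-dual problem to shallow neural networks (NNs) with $k$ neurons and parameter bound $a$. Write $\widehat\OT^\eps_{k,a}(X^n,Y^n)$ for this neural estimator (NE), which is defined in Section~\ref{sec:NE}. Their main result \cite[Theorem 1]{WG24} states that, for $s=\lfloor d/2\rfloor+3$ and $a=C(1+\eps^{1-s})$ with a suitable $C=C(d)$,
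\begin{equation}\label{eq:WG}
\begin{aligned}
&\sup_{\mu,\nu}\EE\Big[\big|\widehat\OT^\eps_{k,a}(X^n,Y^n)-\OT^\eps(\mu,\nu)\big|\Big]\\
&\qquad\lesssim_d\left(1+\frac1{\eps^{\lfloor d/2\rfloor+2}}\right)k^{-\frac12}
+\min\left\{1+\frac1{\eps^{\lceil 3d/2\rceil+4}},\left(1+\frac1{\eps^{\lfloor d/2\rfloor+2}}\right)\sqrt k\right\}n^{-\frac12}.
\end{aligned}
\end{equation}
Their argument passes through a population version of the NN problem. It uses the multivariate Fa\`a di Bruno formula, a sup-norm approximation theorem for NNs, and three entropy integrals, each with its own covering or bracketing estimate.

\subsection{Contributions}

We prove \eqref{eq:WG}, for all $d,k,n,\eps$ and for the same NN class, with none of these tools. Two observations make this possible.

First, the NE never exceeds the plug-in estimate $\OT^\eps(\hat\mu_n,\hat\nu_n)$, since it maximizes the same objective over fewer functions. To show that the two are close, it is enough to exhibit one good network for each dataset. The complexity of the NN class therefore plays no role.

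Second, we need not show that this network is uniformly close to the optimal potential. The only nonlinear part of the objective is the logarithm of an integral of $e^{f/\eps}$. When $f$ is random, Jensen's inequality moves the expectation inside that integral, where it acts on one point $x$ at a time. Hoeffding's lemma for real random variables then takes the place of uniform approximation.

What remains is one estimate on the Fourier coefficients of the potentials. It supplies the law of the random neurons, and it also bounds the plug-in error. The only fact we import from transport theory is duality. The proof gives more than \eqref{eq:WG}: the approximation error decays as $1/k$, the sampling term has a lower power of $1/\eps$ and no factor $\sqrt k$, and enlarging $a$ costs nothing. It also bypasses a term that the argument in \cite{WG24} leaves uncontrolled (Remark~\ref{rem:gap}).

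\subsection{Related Literature}

The closest works are \cite{WG24} and its extended version \cite{WG26}. The latter allows smooth costs and Gromov--Wasserstein alignment, and keeps the same decomposition and tools, which come from the analysis of neural divergence estimators in \cite{SG22}. The multimarginal bounds of \cite{TGGP25} follow this scheme as well. The sup-norm approximation theorem behind these results \cite{KB18} is itself proved by chaining.

Several of our ingredients are known, and we reprove them in the form needed. Genevay et al.\ \cite{GCBCP19} bounded the derivatives of EOT potentials and used a Sobolev ball to obtain the $n^{-1/2}$ plug-in rate. Mena and Niles-Weed \cite{MNW19} removed an exponential factor in $1/\eps$ by changing one marginal at a time. Our estimation step combines these two ideas with the usual variance bound for a maximum mean discrepancy \cite{GBRSS12}, and we claim no novelty for it. Other approaches to the plug-in error appear in \cite{RS22,Str23}, and its sharp dependence on $\eps$ is studied in \cite{LOW26}.

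Drawing neurons at random from a Fourier representation is Barron's method \cite{Bar93}, which builds on Maurey's sampling argument. Barron also bounded the relevant Fourier norm by a Sobolev norm. The ReLU representation through Taylor's formula is taken from \cite{KB18}. That a smooth convex objective can be optimized to accuracy $O(1/k)$ with $k$ atoms is a familiar principle \cite{Zha03}, and a width of order $\sqrt n$ appears for a different estimator of relative entropy in \cite{Bac26}. Our contribution is to apply the sampling argument to the empirical EOT objective itself, and to show that this alone recovers \eqref{eq:WG} with its dependence on $\eps$.

\section{Background and Preliminaries}

\subsection{Notation}

The Euclidean and $\ell^1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$, and $t_+=\max\{t,0\}$. We write $\cP(Q)$ and $\cC(Q)$ for the Borel probability measures and the continuous real functions on $Q$. Distributions on subsets of $Q$, as in \cite{WG24}, are regarded as members of $\cP(Q)$. The symbol $\lesssim_d$ hides a factor that depends on $d$ alone. Sums over $m$ run over $\ZZ^d\setminus\{0\}$. Throughout,
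\[
s\coloneqq\lfloor d/2\rfloor+3,\qquad \tau\coloneqq\min\{\eps,1\}.
\]
We use Hoeffding's lemma \cite{Hoe63} in the following form: if $\xi$ is a real random variable with $|\xi|\le L$, then $\EE e^{\lambda(\xi-\EE\xi)}\le e^{\lambda^2L^2/2}$ for all $\lambda\in\RR$.

\subsection{Entropic Optimal Transport}

The duality theorem for EOT (see, e.g., \cite[Section 2]{GCBCP19}) states that, for all $\mu,\nu\in\cP(Q)$,
\begin{equation}\label{eq:dual}
\OT^\eps(\mu,\nu)=\max_{f,g\in\cC(Q)}\int f\,d\mu+\int g\,d\nu-\eps\iint e^{(f(x)+g(y)-c(x,y))/\eps}\,d\mu(x)\,d\nu(y)+\eps,
\end{equation}
and that the maximum is attained. For $f\in\cC(Q)$, define the $(c,\eps)$-transform and the semi-dual objective by
\[
T_\mu f(y)\coloneqq-\eps\log\int e^{(f(x)-c(x,y))/\eps}\,d\mu(x),\qquad
\Gamma_{\mu,\nu}(f)\coloneqq\int f\,d\mu+\int T_\mu f\,d\nu .
\]
Adding a constant to $f$ does not change $\Gamma_{\mu,\nu}(f)$. Since $c$ is symmetric, every transform $T_\mu f$ belongs to
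\[
\cG\coloneqq\left\{x\mapsto-\eps\log\int e^{-c(x,y)/\eps}\,d\rho(y)\ :\ \rho\text{ is a finite, positive, nonzero measure on }Q\right\}.
\]
For fixed $f$, maximizing \eqref{eq:dual} over each value $g(y)$ gives $g=T_\mu f$, at which the objective equals $\Gamma_{\mu,\nu}(f)$. In the same way, the first entry of an optimal pair $(f,g)$ may be replaced by $T_\nu g$. Hence
\begin{equation}\label{eq:semidual}
\OT^\eps(\mu,\nu)=\max_{f\in\cC(Q)}\Gamma_{\mu,\nu}(f),\quad\text{and some maximizer $\varphi$ lies in $\cG$.}
\end{equation}

\section{Neural Estimation of EOT Cost}\label{sec:NE}

We recall the estimator and then state the error bound. The proofs are in the appendices.

\subsection{EOT Neural Estimator}

Let $X^n=(X_1,\dots,X_n)$ and $Y^n=(Y_1,\dots,Y_n)$ be i.i.d.\ samples from $\mu$ and $\nu$, with empirical measures $\hat\mu_n$ and $\hat\nu_n$. As in \cite{WG24}, the class $\cF_{k,d}(a)$ consists of the functions
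\[
f(x)=\sum_{i=1}^k\beta_i(w_i\cdot x+b_i)_++w_0\cdot x+b_0
\]
with $\|w_i\|_1\le1$, $|b_i|\le1$, and $|\beta_i|\le2a/k$ for $1\le i\le k$, and with $\|w_0\|_1\le a$ and $|b_0|\le a$. The NE is
\begin{equation}\label{eq:NE}
\begin{aligned}
\widehat\OT^\eps_{k,a}(X^n,Y^n)&\coloneqq\max_{f\in\cF_{k,d}(a)}\frac1n\sum_{i=1}^nf(X_i)-\frac\eps n\sum_{j=1}^n\log\left(\frac1n\sum_{i=1}^ne^{(f(X_i)-c(X_i,Y_j))/\eps}\right)\\
&=\max_{f\in\cF_{k,d}(a)}\Gamma_{\hat\mu_n,\hat\nu_n}(f).
\end{aligned}
\end{equation}

\subsection{Performance Guarantees}

\begin{theorem}[EOT cost neural estimation]\label{thm:main}
There is a constant $C=C(d)>0$ with the following property. Let $\eps>0$ and set $B\coloneqq C\tau^{-(d+2)/2}$. For all $k,n\ge1$ and all $a\ge B$,
\begin{equation}\label{eq:main}
\sup_{\mu,\nu\in\cP(Q)}\EE\Big[\big|\widehat\OT^\eps_{k,a}(X^n,Y^n)-\OT^\eps(\mu,\nu)\big|\Big]
\le\min\left\{2d,\frac{8B^2}{\eps k}\right\}+\frac{2B}{\sqrt n}.
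\end{equation}
The choice $a=C(1+\eps^{1-s})$ satisfies $a\ge B$, and for it the right-hand side is at most
\begin{equation}\label{eq:main2}
C\left(1+\frac1{\eps^{\lfloor d/2\rfloor+2}}\right)\left(4\sqrt d\,k^{-\frac12}+2n^{-\frac12}\right).
\end{equation}
In particular, \eqref{eq:WG} holds.
\end{theorem}

Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main}. The first term of \eqref{eq:main} bounds the gap between the NE and the plug-in estimate, and does so for every dataset. The second term bounds the expected plug-in error. Both rest on Lemma~\ref{lem:fourier}, which determines $C$.

\begin{remark}[NN size and parameter bound]
For fixed $\eps$, the bound \eqref{eq:main} is $O(n^{-1/2})$ once $k\ge\sqrt n$, whereas \eqref{eq:WG} calls for $k$ of order $n$. Since \eqref{eq:main} does not depend on $a$, one may also take $a=\log k$ as soon as $\log k\ge\max\{B,1\}$. The error is then $\lesssim_d(1+\eps^{1-s})k^{-1/2}+(\log k)\,n^{-1/2}$, which implies the second cost bound of Wang and Goldfeld \cite[Theorem 2]{WG24}.
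\end{remark}

\begin{remark}[Choice of decomposition]\label{rem:gap}
The estimation step in \cite[Appendix A.1]{WG24} bounds the empirical processes indexed by $f$ and by $T_\mu f$. The objective \eqref{eq:NE}, however, contains $T_{\hat\mu_n}f$, and the difference between the two transforms is not accounted for there. This difference is not $O(\mathrm{poly}(1/\eps)\,n^{-1/2})$ uniformly over the NN class. To see this, take $d=1$, $a\ge1$, $f(x)=x$, $\nu=\delta_0$, and $\mu=(1-\frac1n)\delta_0+\frac1n\delta_1$, where $2\le n\le e^{1/(4\eps)}$. With probability at least $1/4$, all the $X_i$ equal $0$. Then $T_{\hat\mu_n}f(0)=0$, while $T_\mu f(0)\le-\frac12+\eps\log n\le-\frac14$. Our proof never compares these two transforms.
\end{remark}

\section{Conclusion}

The error bound for the neural EOT cost follows from duality, one Fourier estimate, and scalar moment inequalities. Comparison with the plug-in estimate removes the need to measure the size of the NN class, and averaging the objective over random neurons removes the need for uniform approximation. Like \eqref{eq:WG}, our result concerns the exact maximum in \eqref{eq:NE} and leaves optimization error aside. We have not addressed the separate statement about the induced transport plan \cite[Theorem 3]{WG24}, which depends on the values of the trained network away from the sample. We also make no claim that the powers of $\eps$ in \eqref{eq:main} are optimal.

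\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

All the regularity we need is contained in the next lemma, which is proved in Appendix~\ref{app:lemma}.

\begin{lemma}[Fourier coefficients of potentials]\label{lem:fourier}
There are a constant $C=C(d)$ and weights $p_m>0$ with $\sum_mp_m=1$, depending only on $d$ and $\eps$, such that the following holds with $B=C\tau^{-(d+2)/2}$. Every $g\in\cG$ can be written on $Q$ as
\begin{equation}\label{eq:fourier}
g(x)=\mathrm{const}+\sum_m\gamma_me^{\ii m\cdot x},\qquad\text{where}\qquad\sum_m\frac{\|m\|_1^4\,|\gamma_m|^2}{p_m}\le B^2 .
\end{equation}
In particular, $\sum_m\|m\|_1^2|\gamma_m|\le B$ by the Cauchy--Schwarz inequality.
\end{lemma}

We split the error at the plug-in estimate:
\begin{equation}\label{eq:split}
\big|\widehat\OT^\eps_{k,a}-\OT^\eps(\mu,\nu)\big|
\le\underbrace{\big|\OT^\eps(\hat\mu_n,\hat\nu_n)-\widehat\OT^\eps_{k,a}\big|}_{\text{approximation error}}
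+\underbrace{\big|\OT^\eps(\hat\mu_n,\hat\nu_n)-\OT^\eps(\mu,\nu)\big|}_{\text{estimation error}}.
\end{equation}

\medskip
\noindent\underline{Approximation error.} Set $\eta\coloneqq8B^2/(\eps k)$. We show that every pair $\mu,\nu\in\cP(Q)$ satisfies
\begin{equation}\label{eq:approx}
0\le\OT^\eps(\mu,\nu)-\max_{f\in\cF_{k,d}(a)}\Gamma_{\mu,\nu}(f)\le\min\{2d,\eta\}.
\end{equation}
This will be applied to the pair $\hat\mu_n,\hat\nu_n$. The lower bound follows from \eqref{eq:semidual}. The upper bound $2d$ follows from $0\le c\le2d$ on $Q\times Q$: the product coupling gives $\OT^\eps(\mu,\nu)\le2d$, and the zero network has $\Gamma_{\mu,\nu}(0)\ge0$.

For the upper bound $\eta$, take a maximizer $\varphi\in\cG$ from \eqref{eq:semidual} and expand it as in \eqref{eq:fourier}. Taking real parts gives
\[
\varphi(x)=\mathrm{const}+\sum_mu_m(\theta_m\cdot x),\qquad
\theta_m\coloneqq\frac m{\|m\|_1},\quad u_m(t)\coloneqq\operatorname{Re}\big(\gamma_me^{\ii\|m\|_1t}\big).
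\]
Here $|\theta_m\cdot x|\le1$ on $Q$. Each of $|u_m|,|u_m'|,|u_m''|$ is at most $\|m\|_1^2|\gamma_m|$, and these bounds sum to at most $B$. For $|t|\le1$, Taylor's formula reads
\[
u_m(t)=u_m(-1)+u_m'(-1)(t+1)+\int_{-1}^1u_m''(b)\,(t-b)_+\,db .
\]
Sum over $m$ and discard the additive constant, which does not affect $\Gamma_{\mu,\nu}(\varphi)$. This yields
\[
\varphi(x)=w_0\cdot x+\sum_m\int_{-1}^1u_m''(b)\,(\theta_m\cdot x-b)_+\,db,\qquad x\in Q,
\]
where $w_0\coloneqq\sum_mu_m'(-1)\theta_m$ has $\|w_0\|_1\le B$, and $V\coloneqq\sum_m\int_{-1}^1|u_m''(b)|\,db\le2B$.

If $V=0$, then $\varphi$ agrees on $Q$ with a member of $\cF_{k,d}(a)$ and we are done. Otherwise, draw $(m_1,b_1),\dots,(m_k,b_k)$ independently from the density $|u_m''(b)|/V$ on $(\ZZ^d\setminus\{0\})\times[-1,1]$, and let
\[
f(x)\coloneqq w_0\cdot x+\sum_{i=1}^k\frac Vk\operatorname{sgn}\big(u_{m_i}''(b_i)\big)\,(\theta_{m_i}\cdot x-b_i)_+ .
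\]
Since $a\ge B$, every realization of $f$ lies in $\cF_{k,d}(a)$. For fixed $x\in Q$ we have $\EE f(x)=\varphi(x)$, and the $k$ summands are independent and at most $4B/k$ in absolute value. Hoeffding's lemma gives
\[
\EE e^{f(x)/\eps}\le e^{\varphi(x)/\eps}\exp\left(k\cdot\frac{(4B/k)^2}{2\eps^2}\right)=e^{(\varphi(x)+\eta)/\eps}.
\]
By Jensen's inequality and Fubini's theorem, for every $y\in Q$,
\[
\EE\big[T_\mu f(y)\big]\ge-\eps\log\int\EE\big[e^{f(x)/\eps}\big]\,e^{-c(x,y)/\eps}\,d\mu(x)\ge T_\mu\varphi(y)-\eta .
\]
Integrating against $\nu$ and adding $\EE\int f\,d\mu=\int\varphi\,d\mu$, we obtain
\[
\EE\big[\Gamma_{\mu,\nu}(f)\big]\ge\Gamma_{\mu,\nu}(\varphi)-\eta=\OT^\eps(\mu,\nu)-\eta .
\]
The maximum over $\cF_{k,d}(a)$ is at least this average, which proves \eqref{eq:approx}.

\medskip
\noindent\underline{Estimation error.} For $\nu,\nu'\in\cP(Q)$, define
\[
D(\nu,\nu')\coloneqq\left(\sum_mp_m\left|\int e^{\ii m\cdot y}\,d(\nu-\nu')(y)\right|^2\right)^{1/2}.
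\]
For any $\mu\in\cP(Q)$ and $f\in\cC(Q)$ we have $T_\mu f\in\cG$. So \eqref{eq:fourier}, the Cauchy--Schwarz inequality, and $\|m\|_1\ge1$ give
\[
\big|\Gamma_{\mu,\nu}(f)-\Gamma_{\mu,\nu'}(f)\big|=\left|\int T_\mu f\,d(\nu-\nu')\right|\le B\,D(\nu,\nu').
\]
Maximizing over $f$ in \eqref{eq:semidual} shows that $|\OT^\eps(\mu,\nu)-\OT^\eps(\mu,\nu')|\le B\,D(\nu,\nu')$. The same bound holds in the first argument, because \eqref{eq:EOT} is symmetric. Next, $\int e^{\ii m\cdot y}\,d\hat\nu_n$ is an average of $n$ i.i.d.\ variables of modulus one, so its variance is at most $1/n$. Hence $\EE[D(\hat\nu_n,\nu)^2]\le1/n$, and likewise for $\hat\mu_n$. Changing one marginal at a time, we conclude that
\begin{equation}\label{eq:est}
\EE\Big[\big|\OT^\eps(\hat\mu_n,\hat\nu_n)-\OT^\eps(\mu,\nu)\big|\Big]\le B\,\EE\big[D(\hat\mu_n,\mu)+D(\hat\nu_n,\nu)\big]\le\frac{2B}{\sqrt n}.
\end{equation}

\medskip
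\noindent\underline{Combining the bounds.} Inserting \eqref{eq:approx}, for the pair $\hat\mu_n,\hat\nu_n$, and \eqref{eq:est} into \eqref{eq:split} proves \eqref{eq:main}. Now let $a=C(1+\eps^{1-s})$. Since $(d+3)/2\le s-1$ and $\tau\le1$,
\[
B\le\frac B{\sqrt\tau}=C\tau^{-(d+3)/2}\le C\tau^{1-s}\le a .
\]
The minimum of two positive numbers is at most their geometric mean, so
\[
\min\{2d,\eta\}\le\frac{4\sqrt d\,B}{\sqrt{\eps k}}\le\frac{4\sqrt d\,a}{\sqrt k},
\]
and \eqref{eq:main2} follows. Finally, $1+\eps^{1-s}$ is at most twice each entry of the minimum in \eqref{eq:WG}, because $s-1\le\lceil3d/2\rceil+4$ and $k\ge1$. Thus \eqref{eq:main2} implies \eqref{eq:WG}.\qed

\section{Proof of Lemma \ref{lem:fourier}}\label{app:lemma}

Let $g\in\cG$ be given by the measure $\rho$. Its defining formula makes $g$ a smooth function on all of $\RR^d$. Fix a coordinate $j$, and let $M_\ell(x)$ be the mean of $y_j^\ell$ under the probability measure proportional to $e^{-c(x,y)/\eps}\,d\rho(y)$. Then $|M_\ell|\le1$, and differentiating under the integral gives
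\[
\partial_jg=x_j-M_1,\qquad\partial_jM_\ell=\eps^{-1}(M_{\ell+1}-M_\ell M_1).
\]
By induction, $\partial_j^{q-1}M_1$ is $\eps^{1-q}$ times a polynomial in $M_1,\dots,M_q$ whose coefficients depend only on $q$. On the cube $K\coloneqq[-\pi,\pi]^d$ we therefore have $|\partial_j^qg|\lesssim_d\tau^{1-q}$ for $1\le q\le s$. The case $q=1$ also gives $|g-g(0)|\lesssim_d1$ on $K$.

Fix a smooth function $\chi$ that equals $1$ on $Q$ and is supported in the interior of $K$. The restriction of $h\coloneqq\chi\cdot(g-g(0))$ to $K$ extends to a smooth $2\pi$-periodic function, which is the sum of its Fourier series. Its coefficients $\gamma_m$ thus give the expansion of $g$ on $Q$ in \eqref{eq:fourier}. By the product rule, $|\partial_j^qh|\lesssim_d\tau^{1-q}$ for $1\le q\le s$. Parseval's identity then yields
\[
\sum_m\|m\|_1^{2q}|\gamma_m|^2\lesssim_d\sum_{j=1}^d\sum_mm_j^{2q}|\gamma_m|^2\lesssim_d\tau^{2-2q},\qquad1\le q\le s .
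\]
Put $\omega_m\coloneqq1+(\tau\|m\|_1)^{2s-4}$. The cases $q=2$ and $q=s$ combine to give
\begin{equation}\label{eq:weighted}
\sum_m\omega_m\|m\|_1^4|\gamma_m|^2\lesssim_d\tau^{-2}.
\end{equation}
There are $\lesssim_d\ell^{d-1}$ lattice points with $\|m\|_1=\ell$, and $2s-4>d$. Consequently,
\begin{equation}\label{eq:Z}
Z\coloneqq\sum_m\frac1{\omega_m}\lesssim_d\sum_{1\le\ell\le1/\tau}\ell^{d-1}+\sum_{\ell>1/\tau}\frac{\ell^{d-1}}{(\tau\ell)^{2s-4}}\lesssim_d\tau^{-d}.
\end{equation}
The weights $p_m\coloneqq1/(Z\omega_m)$ sum to one and do not depend on $g$. Multiplying \eqref{eq:weighted} by \eqref{eq:Z} gives $\sum_m\|m\|_1^4|\gamma_m|^2/p_m\lesssim_d\tau^{-d-2}$, which is the bound in \eqref{eq:fourier}.\qed

\end{document}
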